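# The Effective Sample Size under Spatial Mixing: Sharp Regret Bounds for Nonlinear Outcome Models under Bipartite Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emission control policies are learned from communities whose characteristics are spatially dependent. Kim, Bargagli-Stoffi, Chen and Nethery study such policies for outcomes that are linear in exposure. They assume that the β-mixing coefficient between $s$ and $s'$ communities at distance $r$ in the plane is at most $(s+s')r^{-\tau-1}$, with $\tau>2$. We determine what this condition guarantees for every $\tau>-1$ other than $\tau=1$.

For every bounded function class, the expected uniform error over $n$ separated communities is at most a constant times the worst-case Rademacher complexity of $n_*=n^{\min\{1,(\tau+1)/2\}}$ points. No logarithmic or block-size factor is lost. With $J$ power plants, a bounded interference map and a bounded $\gamma$-Hölder exposure response, the plug-in policy then has regret at most of order $\min\{J,n_*\}^{(1-\gamma)/2}n_*^{-1/2}$, beyond the error of fitting the outcome model. No method does better in the worst case, even when that model is known. For $\tau<1$ and $0<\gamma<1$, this lower bound uses a random interference map. Raising $s+s'$ to a power $\kappa>1$ moves the threshold for an undiminished sample size, over all bounded classes, from $\tau=1$ to $\tau=2\kappa-1$.

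## 1 Introduction

A scrubber installed at a coal-fired power plant can improve health in many downwind communities. Treatments and outcomes therefore belong to different units, a structure known as bipartite network interference (BNI; Zigler and Papadogeorgou, 2021). Kim et al. (2024) choose where to install scrubbers by fitting an outcome model and minimizing its average over the observed communities. Their target is the population average. They connect the two through a spatial mixing assumption, and they suggest that the analysis extends to nonparametric classes and general outcome forms.

To see what such an extension must rule out, consider two installation plans. Plan A is the best one for the population. Plan B looks equally good because a regional fluctuation in the covariates happens to favor it. When there are many plans, each is favored in this way only rarely, so the fluctuation leaves almost no trace in pairwise correlations. Yet some plan may be favored in every sample.

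Statistically, the difficulty is that the assumed mixing coefficients grow with the number of communities involved. The assumption is informative about small sets of communities, while a policy comparison involves all of them. We bridge this gap by replacing a large set with a random subset, but only on the part of its distribution that cannot already be decoupled.

### 1.1 Related Work

Kitagawa and Tetenov (2018) obtain minimax regret rates for independent data, and Viviano (2024) studies policy learning on networks. Under BNI, the closest papers are Kim et al. (2024) and its extension to fair policies (Kim et al., 2026). Both assume linearity in exposure and use independent blocking (Bernstein, 1927; Yu, 1994; Kuznetsov and Mohri, 2017). The first ends its blocking argument with a bound of order $(1+d_n)/\sqrt n$, where $d_n$ is the side of a block. For a single bounded function, the covariance inequality already gives a root-$n$ rate when $\tau>1$. Our concern is uniformity over large classes.

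For time series, Doukhan, Massart and Rio (1995) and Rio (1998) obtain root-$n$ empirical process results under entropy conditions. Ziemann et al. (2024) avoid the blocking loss for least squares. Deb and Mukherjee (2024) cover long-range dependence: coefficients $r^{-b}$ with $b<1$ give the rate $n^{-b/(1+b)}$ for small classes. These papers use coefficients with no cardinality factor. With that factor, we show that the worst-case rate on the line becomes $n^{-b/2}$.

For random fields, restrictions on cardinality are essential (Bradley, 1989). The central limit theorems of Bolthausen (1982) and Jenish and Prucha (2009), and the inequalities of Dedecker (2001), control the dependence of one site on arbitrarily many others. The condition studied here gives no such control. Kurisu, Kato and Shao (2021) allow coefficients that grow with volume and prove high-dimensional Gaussian approximations by blocking. We know of no earlier bound under the present condition that holds for all bounded classes at the optimal sample size.

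Our proofs borrow four devices:

- random halving, from the theory of $\varepsilon$-approximations (Matoušek, Welzl and Wernisch, 1993);
- maximal coupling of Markov chains (Griffeath, 1975; Pitman, 1976);
- Cantor-like blocks (Merlevède, Peligrad and Rio, 2011);
- second-moment bounds for mixtures (Ingster and Suslina, 2003).

The new step is to combine the first two into a decoupling inequality that uses the mixing coefficients of every cardinality.

### 1.2 Contributions and Organization

We work with separated locations, bounded functions and any polynomial mixing rate except one critical exponent. Theorem 1 bounds the uniform error by a Rademacher complexity at an explicit effective sample size. Theorem 2 deduces regret bounds for Hölder exposure responses, up to the error of the fitted model. Theorem 3 gives matching worst-case lower bounds, which also show that the effective sample size cannot be improved in order.

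Section 2 states the results. Section 3 specializes them to the setting of Kim et al. (2024), and Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Methods

### 2.1 Setup and Objective

**Setup and Notation.** There are $J$ intervention units and $n$ outcome units. Outcome unit $i$ has a fixed location in $\mathbb R^d$, covariates $X_i$ in a standard Borel space, and a row $H_i\in[0,1]^J$ of the interference map. Write $W_i=(X_i,H_i)$. A nonrandom map is a special case, and corresponds to conditioning on $H$ as Kim et al. (2024) do. Stationarity is not assumed.

An allocation $\mathbf a\in\{0,1\}^J$ gives unit $i$ the exposure $\bar a_i=J^{-1}\sum_jH_{ij}a_j$ and the mean outcome $\mu(X_i,\bar a_i)$. A policy class $\Pi$ is a nonempty closed set of distributions on allocations. This includes classes defined by a cost constraint.

Distances are in the maximum norm. For disjoint sets $U,V$ of outcome units, $\beta(U,V)$ is the total variation distance between the joint law of $(W_U,W_V)$ and the product of their laws. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and on the parameters $K,\kappa,\tau$ below.

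**Objective.** Smaller outcomes are better. The value and regret of a policy are

$$
V(\pi)=\sum_{\mathbf a}\pi(\mathbf a)\,\frac1n\sum_{i=1}^n\mathbb E\,\mu(X_i,\bar a_i),
\qquad
\operatorname{Reg}(\pi)=V(\pi)-\min_{\pi'\in\Pi}V(\pi').
$$

### 2.2 Assumptions

**Spatial Assumptions**

**(S1)** *Separation.* Distinct outcome units are at distance at least $1$.

**(S2)** *Mixing.* For some $K\ge1$, $\kappa\ge1$ and $\tau>-1$, all disjoint nonempty $U,V$ satisfy

$$
\beta(U,V)\le K(|U|+|V|)^\kappa\operatorname{dist}(U,V)^{-\tau-1}.
$$

**Modeling Assumption**

**(O1)** *Hölder exposure response.* We have $|\mu|\le1$. For some $\gamma\in[0,1]$, all $x$, and all $t\ne t'$ in $[0,1]$,

$$
|\mu(x,t)-\mu(x,t')|\le|t-t'|^\gamma .
$$

Kim et al. (2024) take $d=2$, $K=\kappa=1$ and $\tau>2$. After rescaling, their bounded linear model satisfies (O1) with $\gamma=1$. The case $\gamma=0$ allows discontinuous responses.

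Define the *effective sample size* $n_*$ by

$$
b=\frac{\tau+1}{\kappa},\qquad n_*=n^{\min\{1,\,b/d\}}.
$$

### 2.3 Uniform Estimation

Let $\mathcal F$ be a countable, uniformly bounded class of measurable functions $f(i,w)$. With independent uniform signs $\xi_t$, put

$$
R(m)=\sup_{(i_1,w_1),\dots,(i_m,w_m)}\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{t=1}^m\xi_tf(i_t,w_t)\Big|,
$$

where points may repeat. Thus $R(m)/m$ is the worst-case Rademacher complexity. Let $Z_i$ be the vector $\big(f(i,W_i)-\mathbb Ef(i,W_i)\big)_{f\in\mathcal F}$, and let $\|\cdot\|$ be the supremum norm.

The following lemma compares two laws whose small marginals are close. The laws themselves may be mutually singular.

**Lemma 1 (Decoupling by Halving).** *Let $\mathcal F$ be finite. Consider disjoint cells $Q$ containing at most $\nu$ units in total and at most $m$ units each, where $m$ is a power of two. For each cell, let $P_Q$ and $P_Q'$ be laws for $(W_i)_{i\in Q}$ that have the true one-unit marginals. Suppose that their marginals on every $I\subseteq Q$ are within total variation distance $\varepsilon|I|$. Let $S$ and $S'$ be the sum of the $Z_i$ over all cells under $\bigotimes_QP_Q$ and $\bigotimes_QP_Q'$, respectively. Then, for an absolute constant $C$,*

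$$
\mathbb E\|S\|\le\mathbb E\|S'\|+C\,R(\nu)\sqrt{m\varepsilon}\,\min\{\log 2m,\ \log(2+\nu\varepsilon)\}.
$$

The coefficient of $\mathbb E\|S'\|$ is exactly one, so the lemma can be applied successively at every spatial scale.

**Theorem 1 (Uniform Error under Spatial Mixing).** *Assume (S1), (S2) and $b\ne d$. For every class $\mathcal F$ as above and every $n$,*

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big\{f(i,W_i)-\mathbb Ef(i,W_i)\big\}\Big|
\ \lesssim\ \frac{R(\lceil n_*\rceil)}{\lceil n_*\rceil}.
$$

For $N$ functions bounded by one, the bound is of order $\sqrt{\log(2N)/n_*}$, however large $N$ is. For indicator classes of VC dimension $v\ge1$, it is of order $\sqrt{v/n_*}$.

**Remark 1.** Taking $f(i,W_i)=H_{ij}f_A(X_i)$ gives the supremum that Kim et al. (2024) bound in their proof of treatment effect consistency. In their setting it is $O(n^{-1/2})$ for all $\tau>1$ and every bounded class of effect functions $f_A$ with $R(m)=O(\sqrt m)$.

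For comparison, the assumption bounds the failure probability of coupling a block of side $r$ against all other blocks only by a multiple of $nr^{-\tau-1}$. The usual single-scale argument therefore gives $rn^{-1/2}+nr^{-\tau-1}$. Optimizing $r$ yields $n^{-(\tau-1)/(2\tau+4)}$, which approaches $n^{-1/8}$ as $\tau\downarrow2$.

### 2.4 Regret Bound Analysis

Let $\hat\mu$ be any fitted outcome model, possibly learned from the same data. Let $\hat\pi$ minimize $\sum_{\mathbf a}\pi(\mathbf a)\,n^{-1}\sum_i\hat\mu(X_i,\bar a_i)$ over $\Pi$. Define

$$
\Delta_n=\max_{\mathbf a}\Big|\frac1n\sum_i(\hat\mu-\mu)(X_i,\bar a_i)\Big|,
\qquad
r_n=\frac{\min\{J,n_*\}^{(1-\gamma)/2}}{\sqrt{n_*}}.
$$

**Theorem 2 (Regret of the Plug-in Policy).** *Assume (S1), (S2), (O1) and $b\ne d$. For all $n$, $J$ and $\Pi$,*

$$
\mathbb E\big(\operatorname{Reg}(\hat\pi)-2\Delta_n\big)_+\lesssim r_n .
$$

For the converse, call a choice of locations, covariate space, $\mu$ and $\Pi$ satisfying (S1) and (O1) an *instance*. The learner knows the instance and observes $W_1,\dots,W_n$. Put

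$$
\mathcal M=\sup_{\text{instances}}\ \inf_{\tilde\pi}\ \sup_{\text{laws satisfying (S2)}}\mathbb E\operatorname{Reg}(\tilde\pi),
$$

where the infimum is over all learning rules. Since $\mu$ is known, the learner could simulate randomized treatments and their noisy outcomes, so observing these would not help.

**Theorem 3 (Minimax Regret).** *We have $\mathcal M\asymp r_n$ in each of the following cases.*

1. *$b>d$ and $\gamma\in[0,1]$.*
2. *$b<d$, $\kappa=1$ and $\gamma\in[0,1]$.*
3. *$b<d$, $\kappa>1$, $\gamma=0$ and $\min\{J,\lfloor n_*\rfloor\}\ge4(\kappa-1)\log_2n_*$.*

*The lower bounds hold with a known, nonrandom interference map, except in case 2 with $0<\gamma<1$. There our construction uses random rows.*

**Remark 2.** Suppose $d<\tau+1<\kappa d$. Pairwise covariances are then summable, so the value of each fixed policy can be estimated at rate $n^{-1/2}$. Nevertheless, case 3 shows that $O(\log n)$ plants can force regret of order at least $n^{-(\tau+1)/(2\kappa d)}$. Theorem 1 therefore cannot be deduced from summability of covariances.

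## 3 Implications for Scrubber Installation Policy

Take $d=2$ and $\kappa=1$. For $J\le n_*$, the minimax regret has the following order.

| Exposure response | $\tau>1$ | $-1<\tau<1$ |
|---|---|---|
| Linear or Lipschitz | $n^{-1/2}$ | $n^{-(\tau+1)/4}$ |
| $\gamma$-Hölder | $J^{(1-\gamma)/2}n^{-1/2}$ | $J^{(1-\gamma)/2}n^{-(\tau+1)/4}$ |
| Bounded | $J^{1/2}n^{-1/2}$ | $J^{1/2}n^{-(\tau+1)/4}$ |

The guarantee of Kim et al. (2024) can thus be extended in two directions at once. The mixing requirement can be weakened to $\tau>1$, and linearity can be replaced by Lipschitz continuity. If $\Delta_n=O_p(n^{-1/2})$, the regret is then $O_p(n^{-1/2})$ for any number of plants and any budget.

Both extensions have limits. For $\tau<1$, root-$n$ regret is impossible in the worst case even for a known linear model. If $J/n$ tends to a positive constant, the minimax rate is $n_*^{-\gamma/2}$. In that regime root-$n$ regret fails for every $\gamma<1$, and no method has uniformly vanishing regret over bounded outcome forms.

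## 4 Discussion

Away from $b=d$, a field satisfying (S1) and (S2) supports the distribution-free Rademacher guarantees of $n_*$ independent observations. No larger order of sample size is valid for all bounded classes. Theorem 1 does not use the bipartite structure, so it applies equally to other learning problems with spatial data.

Several questions remain. At $b=d$, applying Theorem 1 with a smaller exponent gives effective sample size $n^{1-\eta}$ for every $\eta\in(0,1)$, but we have not determined the exact order. Our lower bounds are worst cases over instances, and a particular transport network may be easier. We have not proved sharpness for nonrandom maps when $b<d$ and $0<\gamma<1$, or outside case 3 when $b<d$ and $\kappa>1$. Finally, we do not analyze the fitting error $\Delta_n$ or the cost of optimizing a nonlinear objective.

## Appendix A: Proofs

The standard inequalities we use are stated in Section A.5.

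### A.1 Proof of Lemma 1

**A bound on short Rademacher sums.** Let $z_1,\dots,z_N$ be possible values of the vectors $Z_i$, with $1\le N\le\nu$. We claim that

$$
\mathbb E\Big\|\sum_{t\le N}\xi_tz_t\Big\|\le2R(N)\le4\sqrt{N/\nu}\,R(\nu).\tag{A.1}
$$

The first inequality follows from the triangle inequality and Jensen's inequality applied to the centering terms.

For the second, Jensen's inequality shows that $R$ is nondecreasing. Repeat each of $N$ points $q=\lfloor\nu/N\rfloor\ge\nu/(2N)$ times. A sum of $q$ signs is symmetric and has mean absolute value at least $\sqrt{q/2}$. Averaging over these absolute values gives $R(\nu)\ge R(qN)\ge\sqrt{q/2}\,R(N)$, which proves (A.1).

**The halving chain.** Fix a cell. List its pairs $(i,W_i)$ in a fixed order, and pad the list to length $m$ with blanks. Associate the vector $Z_i$ with each pair and the zero vector with each blank. A list of length $k$ with vectors $z_1,\dots,z_k$ has *value* $(m/k)\sum_tz_t$.

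Let $\mathsf T$ be the Markov kernel that keeps one entry from each consecutive pair, using independent fair coins. One step from length $k$ changes the value by

$$
\frac mk\sum_{t=1}^{k/2}\xi_t(z_{2t-1}-z_{2t}).\tag{A.2}
$$

The value is therefore a martingale. Let $\Lambda_k$ and $\Lambda_k'$ be the laws of the list at length $k$ when the chain starts from $P_Q$ and $P_Q'$. The one-unit marginals agree, so $\Lambda_1=\Lambda_1'$.

**Stopping on the common part.** Put $M_m=\Lambda_m$ and $M_m'=\Lambda_m'$. Let $\Gamma_k=M_k\wedge M_k'$, and for $k\ge2$ define recursively

$$
M_{k/2}=(M_k-\Gamma_k)\mathsf T,\qquad
M'_{k/2}=(M_k'-\Gamma_k)\mathsf T.
$$

By induction $M_k-M_k'=\Lambda_k-\Lambda_k'$, and hence

$$
M_k-\Gamma_k=(\Lambda_k-\Lambda_k')_+,\qquad
M_k'-\Gamma_k=(\Lambda_k'-\Lambda_k)_+ .\tag{A.3}
$$

When the first chain reaches length $k$, stop it with probability $d\Gamma_k/dM_k$, evaluated at its current list. Stop the second chain with probability $d\Gamma_k/dM_k'$. Then $M_k$ and $M_k'$ are the subprobability laws of the chains that reach length $k$. By (A.3), both chains stop by length one. Both stopped lists have the law $\sum_k\Gamma_k$.

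Run this construction independently in all cells, and let $\tilde S$ and $\tilde S'$ be the sums of the stopped values. They have the same law. By optional stopping, the conditional mean of $\tilde S$ given the initial lists is $S$. Thus

$$
\mathbb E\|S\|\le\mathbb E\|\tilde S\|=\mathbb E\|\tilde S'\|
\le\mathbb E\|S'\|+\sum_{k=2,4,\dots,m}\mathbb E\|B_k\|,\tag{A.4}
$$

where $B_k$ is the sum of the increments (A.2) over the primed chains that continue from length $k$.

**Bounding the increments.** Let $N_k\le\nu$ count the nonblank entries of those continuing chains. Given their lists, the next coins are still independent and fair. Applying (A.1) separately to the odd and even entries gives

$$
\mathbb E\|B_k\|\le8\,\frac mk\,R(\nu)\,\mathbb E\sqrt{N_k/\nu}.
$$

Let $I_Q$ be the set of units left at length $k$ in the *unstopped* chain of cell $Q$. Each unit remains with probability $k/m$. Hence $|I_Q|\le k$ and $\sum_Q\mathbb E|I_Q|\le\nu k/m$.

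The sequence of remaining labels has the same law under $\Lambda_k$ and $\Lambda_k'$. Given that sequence, the two laws are within total variation distance $\varepsilon|I_Q|$. So $(\Lambda_k'-\Lambda_k)_+$ gives each label sequence at most $\varepsilon|I_Q|$ times its probability. By (A.3),

$$
\mathbb EN_k\le\varepsilon\sum_Q\mathbb E|I_Q|^2\le\frac{\varepsilon\nu k^2}{m},
\qquad
\mathbb P(N_k>0)\le\varepsilon\sum_Q\mathbb E|I_Q|\le\frac{\varepsilon\nu k}{m}.
$$

By Cauchy–Schwarz, $\mathbb E\sqrt{N_k}\le\{\mathbb EN_k\cdot\mathbb P(N_k>0)\}^{1/2}$. Therefore

$$
\mathbb E\|B_k\|\le8R(\nu)\sqrt{m\varepsilon}\,\min\big\{1,\sqrt{\varepsilon\nu k/m}\big\}.
$$

The sum in (A.4) has $\log_2m$ terms. Also, $\sum_{j\ge0}\min\{1,\sqrt{\varepsilon\nu2^{-j}}\}$ is at most an absolute constant times $\log(2+\varepsilon\nu)$. The lemma follows. ∎

### A.2 Proof of Theorem 1

By monotone convergence, we may assume that $\mathcal F$ is finite. Round all coordinates of the locations down to integers. By (S1), the locations remain distinct and distances at most double. Since $\beta\le\beta^{1/\kappa}$, (S2) gives

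$$
\beta(U,V)\le K'(|U|+|V|)\operatorname{dist}(U,V)^{-b}\tag{A.5}
$$

for the new locations, with $K'=2^bK$.

**A bound for one group.** Let $\mathcal G$ be any set of at most $\nu$ units, at distinct points of $\mathbb Z^d$, that satisfies (A.5) for some $K'>0$. Choose $\eta_l>0$ with $\sum_{l\ge0}\eta_l\le1/(2d)$, and put

$$
m_l=\min\{2^{(l+1)d},\,2^{\lceil\log_2\nu\rceil}\},\qquad
\varepsilon_l=2^dK'(\eta_l2^l)^{-b}.
$$

We show that

$$
\mathbb E\Big\|\sum_{i\in\mathcal G}Z_i\Big\|
\lesssim R(\nu)\Big[1+\sum_{l\ge0}\sqrt{m_l\varepsilon_l}\,\min\{\log2m_l,\ \log(2+\nu\varepsilon_l)\}\Big].\tag{A.6}
$$

Translate $\mathcal G$ into $[0,2^T)^d$ for some integer $T$. Then shift it by an independent uniform element of $\{0,\dots,2^T-1\}^d$. Keep a unit if, for every $0\le l\le T$, each of its coordinates has residue at least $\lfloor\eta_l2^l\rfloor$ modulo $2^l$.

Every unit is kept with the same probability $p\ge1-d\sum_l\eta_l\ge1/2$. The full sum is thus $p^{-1}$ times the average, over shifts, of the sum over kept units. It suffices to bound the latter for a fixed shift.

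Kept units in different dyadic cubes of side $2^l$, $l\le T$, are at distance at least $\lfloor\eta_l2^l\rfloor+1>\eta_l2^l$. Let $S^{(l)}$ be the sum over kept units when the cubes of side $2^l$ are made independent, each retaining its own law. Then $S^{(T+1)}$ has the true law. The sum $S^{(0)}$ has independent terms, so $\mathbb E\|S^{(0)}\|\le2R(\nu)$ by symmetrization.

For a cube $Q$ of side $2^{l+1}$, let $P_Q$ be the law of its kept units, and let $P_Q'$ be the product of the laws of its $2^d$ children. Separating the children one at a time and using (A.5) shows that their marginals on any $I$ differ by at most $\varepsilon_l|I|$. Lemma 1 now bounds $\mathbb E\|S^{(l+1)}\|-\mathbb E\|S^{(l)}\|$. Summing over $0\le l\le T$ proves (A.6).

**Case I: $b>d$.** Let $\mathcal G$ contain all units, with $\nu=n$ and $\eta_l=(l+1)^{-2}/(4d)$. The series in (A.6) is at most a constant times

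$$
\sum_{l\ge0}2^{-l(b-d)/2}(l+1)^{b+1}<\infty.
$$

Dividing by $n$ gives the theorem.

**Case II: $b<d$.** Put $\nu=\lceil n_*\rceil$ and $q=\lceil(n/n_*)^{1/d}\rceil$. Sort the units by the residue of their location modulo $q$, and split each class into as few groups of at most $\nu$ units as possible. There are at most $q^d+n/\nu\lesssim n/\nu$ groups.

Within a group, subtract the common residue and divide the locations by $q$. Because $n^{b/d}=n_*$, condition (A.5) now holds with

$$
K'=2^bKq^{-b}\lesssim\nu^{b/d-1}.
$$

Let $l_0=\lceil d^{-1}\log_2\nu\rceil$, write $j=l-l_0$, and take $\eta_l=(1+|j|)^{-2}/(8d)$. Then

$$
\nu\varepsilon_l\lesssim2^{-jb}(1+|j|)^{2b},\qquad m_l/\nu\lesssim\min\{2^{jd},1\}.
$$

Using the second term of the minimum, the series in (A.6) is at most a constant times

$$
\sum_{j\in\mathbb Z}2^{-|j|\min\{b,\,d-b\}/2}(1+|j|)^{b+1}<\infty .
$$

Each group therefore contributes $O(R(\nu))$. Summing over the groups and dividing by $n$ gives $O(R(\nu)/\nu)$. ∎

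### A.3 Proof of Theorem 2

Let $\mathcal F$ consist of the $2^J$ functions $f_{\mathbf a}(i,(x,h))=\mu(x,\langle h,\mathbf a\rangle/J)$. Since $\hat\pi$ minimizes the fitted objective,

$$
\operatorname{Reg}(\hat\pi)\le2\Delta_n+\frac2n\Big\|\sum_iZ_i\Big\|.
$$

By Theorem 1, it suffices to show that $R(m)\lesssim D^{(1-\gamma)/2}\sqrt m$, where $D=\min\{J,m\}$.

Put $\ell=D^{-1/2}$ and

$$
\mu_\ell(x,t)=\inf_{t'\in[0,1]}\big\{\mu(x,t')+\ell^{\gamma-1}|t-t'|\big\}.
$$

This function is $\ell^{\gamma-1}$-Lipschitz in $t$ and bounded by one. Since $y^\gamma-\ell^{\gamma-1}y\le\ell^\gamma$ for $y>0$, we also have $0\le\mu-\mu_\ell\le\ell^\gamma$.

For any $m$ rows $h_1,\dots,h_m\in[0,1]^J$,

$$
\mathbb E\max_{\mathbf a}\Big|\sum_t\xi_t\frac{\langle h_t,\mathbf a\rangle}{J}\Big|
\le\frac1J\sum_j\mathbb E\Big|\sum_t\xi_th_{tj}\Big|\le\sqrt m .
$$

By contraction, $\mu_\ell(x,t)-\mu_\ell(x,0)$ contributes at most $2\ell^{\gamma-1}\sqrt m$ to $R(m)$. The term $\mu_\ell(x,0)$ contributes at most $\sqrt m$. By the finite-class inequality, $\mu-\mu_\ell$ contributes at most

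$$
\ell^\gamma\min\big\{m,\sqrt{2m(J+1)\log2}\big\}\lesssim\ell^\gamma\sqrt{mD}.
$$

All three terms are $O(D^{(1-\gamma)/2}\sqrt m)$. ∎

### A.4 Proof of Theorem 3

The upper bounds follow from Theorem 2 with $\hat\mu=\mu$. For the lower bounds, place the units at distinct points of $\{1,\dots,\lceil n^{1/d}\rceil\}^d$. All distances are then at most $n^{1/d}$.

Each construction uses an integer $1\le D\le n_*$, a reference law $P$ for one unit, and a finite family of functions $g_\sigma$ with $|g_\sigma|\le2$ and $\mathbb E_Pg_\sigma=0$. Put

$$
\delta^2=c_1D/n_*,\qquad dP_\sigma=(1+\delta g_\sigma)\,dP,\qquad
G(\sigma,\sigma')=\mathbb E_P[g_\sigma g_{\sigma'}],
$$

where $c_1\le(\log2)/4$ is a small positive absolute constant.

**Three instances.**

*Linear instance.* Take $D=1$, $H_{ij}=1$, and allow all policies. Under $P$, the covariate $(x_0,x_1)$ is uniform on $\{\pm1\}^2$. Put $g_\sigma=x_\sigma$ for $\sigma\in\{0,1\}$, and

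$$
\mu(x,t)=-\tfrac12\{(1-t)x_0+tx_1\}.
$$

This satisfies (O1) for every $\gamma$.

*Coordinate instance.* Take $D=\min\{J,\lfloor n_*\rfloor\}$, $H_{ij}=2^{-j}\mathbf 1\{j\le D\}$, and allow all policies. The exposure determines $\sigma=(a_1,\dots,a_D)$. Under $P$, the covariate consists of $2^D$ independent uniform signs $x_\sigma$, and $g_\sigma=x_\sigma$. Let $\mu=-x_\sigma/2$ at the exposure of $\sigma$, and $\mu=0$ elsewhere. This satisfies (O1) with $\gamma=0$.

In these two instances, $G(\sigma,\sigma')=\mathbf 1\{\sigma=\sigma'\}$.

*Cosine instance.* Take $D=\lfloor c_0\min\{J,n_*\}\rfloor$ for a small absolute constant $c_0\le1/2$. We use this instance only when $D$ exceeds a large absolute constant $D_0$. Otherwise $r_n\asymp n_*^{-1/2}$, and the linear instance suffices.

Form $D$ pairs of groups of plants, each group of size $w=\lfloor J/(2D)\rfloor\ge J/(4D)$. A vector $h\in\{\pm1\}^D$ defines a row of the map with entries $(1+h_l)/2$ and $(1-h_l)/2$ on the two groups of pair $l$, and zero on leftover plants. Allocation $\sigma\in\{\pm1\}^D$ treats the first group of pair $l$ if $\sigma_l=1$, and the second otherwise. Let $\Pi$ consist of the mixtures of these allocations.

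The exposure is $t=w(D+\langle h,\sigma\rangle)/(2J)$. Hence $\langle h,\sigma\rangle/\sqrt D=\varphi(t)$ for an affine function $\varphi$ of slope at most $8\sqrt D$. Under $P$, let $(x,h)$ be uniform on $\{\pm1\}^{1+D}$. With $c_D=\cos^D(D^{-1/2})$ and $\omega=D^{-\gamma/2}/8$, put

$$
g_\sigma=x\big\{\cos(\langle h,\sigma\rangle/\sqrt D)-c_D\big\},\qquad
\mu(x,t)=-\omega x\{\cos\varphi(t)-c_D\}.
$$

Then (O1) holds, because $|\mu(x,t)-\mu(x,t')|\le8\omega\min\{1,\sqrt D|t-t'|\}\le|t-t'|^\gamma$.

Write $\rho=\rho(\sigma,\sigma')=\langle\sigma,\sigma'\rangle/D$. The product formula for cosines gives

$$
G(\sigma,\sigma')=e^{-\lambda}\cosh(\lambda\rho)-c_D^2,\qquad
\lambda=-\tfrac D2\log\cos(2/\sqrt D).
$$

Here $\lambda=1+O(1/D)$ and $c_D^2=e^{-1}+O(1/D)$. Also $\cosh\lambda-\cosh(\lambda\rho)\ge\lambda^2(1-\rho^2)/2$. For large $D_0$ and an absolute constant $C$, it follows that

$$
|G(\sigma,\sigma')|\le C(\rho^2+1/D),\qquad
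G(\sigma,\sigma)-G(\sigma,\sigma')\ge(1-\rho^2)/6.\tag{A.7}
$$

**Case I: $b>d$.** Here $n_*=n$. We use independent units, so (S2) holds.

In the linear instance, draw the units from $P_\vartheta$ with $\vartheta\in\{0,1\}$. Exposure $t$ has regret $\delta|t-\vartheta|/2$. Each $P_\vartheta^{\otimes n}$ has $\chi^2$-divergence at most $e^{c_1}-1$ from $P^{\otimes n}$, so the two laws are within total variation distance $1/2$. The two regrets of any policy add to $\delta/2$. The average risk is therefore at least $\delta/8\gtrsim n^{-1/2}$.

In the cosine instance, we first fix the rows. The product $g_\sigma g_{\sigma'}$ depends only on $h$. Let $G_n(\sigma,\sigma')$ be its average over $h_1,\dots,h_n$. For small $c_0$, Hoeffding's inequality and a union bound over the $4^D$ pairs show that some choice of rows has $\max|G_n-G|\le1/32$.

Fix such rows. Let the $X_i$ be independent signs with means $\delta\{\cos(\langle h_i,\vartheta\rangle/\sqrt D)-c_D\}$. Allocation $\sigma$ then has value $-\omega\delta G_n(\sigma,\vartheta)$. By (A.7), its regret is at least $\omega\delta/16$ whenever $|\rho(\sigma,\vartheta)|\le1/2$.

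Give $\vartheta$ the uniform prior, and draw $\hat\sigma$ from the learned policy. The mutual information between $\vartheta$ and $\hat\sigma$ is at most the sum of the one-unit $\chi^2$-divergences from uniform signs, which is at most $4n\delta^2=4c_1D$. If $\hat\sigma$ were independent of $\vartheta$, the event $|\rho(\hat\sigma,\vartheta)|>1/2$ would have probability at most $2e^{-D/8}$. Fano's inequality gives

$$
\mathbb P\big(|\rho(\hat\sigma,\vartheta)|>1/2\big)\le\frac{4c_1D+\log2}{D/8-\log2}\le\frac12
$$

for small $c_1$ and large $D_0$. The Bayes regret is at least $\omega\delta/32\gtrsim r_n$.

**Case II: $b<d$.** Define the field with parameter $\vartheta$ as follows. Draw a uniform index $\zeta$, the *decoy*. Given $\zeta$, draw the $W_i$ independently from $(P_\vartheta+P_\zeta)/2$. The decoy is part of the randomness of the field, so population values average over it. In each instance, $\mathbb E_\zeta G(\sigma,\zeta)$ does not depend on $\sigma$. The decoy thus has no effect on the population ranking of policies.

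*Regret.* Give $\vartheta$ the uniform prior. The law of the data is symmetric in $(\vartheta,\zeta)$, so every rule satisfies

$$
\mathbb E\operatorname{Reg}_\vartheta(\tilde\pi)
=\tfrac12\,\mathbb E\big[\operatorname{Reg}_\vartheta(\tilde\pi)+\operatorname{Reg}_\zeta(\tilde\pi)\big].\tag{A.8}
$$

In the linear and coordinate instances, the regrets are $\delta|t-\vartheta|/4$ and $\delta\mathbf 1\{\sigma\ne\vartheta\}/4$, respectively. The sum in (A.8) is at least $\delta/4$ when $\vartheta\ne\zeta$, so the Bayes regret is at least $\delta/16$.

In the cosine instance, (A.7) gives $\operatorname{Reg}_\vartheta(\sigma)\ge\omega\delta\{1-\rho(\sigma,\vartheta)^2\}/12$. The largest eigenvalue of the Gram matrix of $\vartheta/\sqrt D$ and $\zeta/\sqrt D$ is $1+|\rho(\vartheta,\zeta)|$, so

$$
\rho(\sigma,\vartheta)^2+\rho(\sigma,\zeta)^2\le1+|\rho(\vartheta,\zeta)|.
$$

Since $\mathbb E|\rho(\vartheta,\zeta)|\le D^{-1/2}$, the Bayes regret is at least $\omega\delta(1-D^{-1/2})/24$.

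These bounds have order $r_n$ if we use the coordinate instance for $\gamma=0$, the linear instance for $\gamma=1$, and the cosine instance (or the linear one when $D\le D_0$) for $0<\gamma<1$.

*Mixing.* It remains to check (S2). Let $u=|U|+|V|$. Since $\operatorname{dist}(U,V)^{-\tau-1}\ge n_*^{-\kappa}$, it suffices to show that

$$
\beta(U,V)\le(u/n_*)^\kappa\qquad\text{for }u\le n_*.\tag{A.9}
$$

The field can be generated by drawing all units from $P_\zeta$ and then replacing each, independently with probability $1/2$, by a fresh draw from $P_\vartheta$. This replacement cannot increase $\beta$, so we bound $\beta$ before it.

Let $L_U^\zeta=\prod_{i\in U}(1+\delta g_\zeta(W_i))-1$. With respect to the product reference law, the joint density minus the product of its two marginal densities is

$$
\mathbb E_\zeta[L_U^\zeta L_V^\zeta]-\mathbb E_\zeta[L_U^\zeta]\,\mathbb E_\zeta[L_V^\zeta].\tag{A.10}
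$$

Under that law, $\langle L_U^\zeta,L_U^{\zeta'}\rangle=(1+\delta^2G(\zeta,\zeta'))^{|U|}-1$. Its absolute value, and that of its analogue for $V$, is at most

$$
\psi=\exp\{u\delta^2|G(\zeta,\zeta')|\}-1.
$$

Take $\zeta'$ to be an independent copy of $\zeta$. The two terms of (A.10) then have $L^2$ norms at most $(\mathbb E\psi^2)^{1/2}$ and $\mathbb E\psi$. Total variation is half the $L^1$ norm. Using convexity of the exponential and $u\le n_*$, we obtain

$$
\beta(U,V)\le(\mathbb E\psi^2)^{1/2}
\le\frac u{n_*}\Big\{\mathbb E\big(e^{c_1D|G(\zeta,\zeta')|}-1\big)^2\Big\}^{1/2}.\tag{A.11}
$$

In the linear and coordinate instances, the last factor is at most $2^{-D/2}e^{c_1D}\le2^{-D/4}$. This proves (A.9) for $\kappa=1$. It also proves (A.9) in case 3, where $2^{-D/4}\le n_*^{1-\kappa}$.

The cosine instance is needed only for $\kappa=1$. For $\rho=\rho(\zeta,\zeta')$, comparison of even moments with a standard normal gives $\mathbb Ee^{yD\rho^2}\le(1-2y)^{-1/2}$ for $0\le y<1/2$. By (A.7), the expectation in (A.11) is at most

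$$
\mathbb Ee^{2Cc_1(1+D\rho^2)}-1\le e^{2Cc_1}(1-4Cc_1)^{-1/2}-1\le1
$$

for small $c_1$. This proves (A.9) and completes the proof. ∎

### A.5 Additional Helper Results

The first four facts are standard; see Ledoux and Talagrand (1991).

1. *Khintchine's inequality.* $\mathbb E|\xi_1+\dots+\xi_q|\ge\sqrt{q/2}$.

2. *Symmetrization.* For independent integrable random vectors $Y_t$,
$$\mathbb E\Big\|\sum_t(Y_t-\mathbb EY_t)\Big\|\le2\,\mathbb E\Big\|\sum_t\xi_tY_t\Big\|.$$

3. *Contraction.* If each $\phi_t$ is $L$-Lipschitz with $\phi_t(0)=0$, then for bounded $\mathcal Y\subset\mathbb R^m$,
$$\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_t\xi_t\phi_t(y_t)\Big|\le2L\,\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_t\xi_ty_t\Big|.$$

4. *Finite classes.* If $\mathcal Y\subset[-B,B]^m$ has $N$ elements, then
$$\mathbb E\max_{y\in\mathcal Y}\Big|\sum_t\xi_ty_t\Big|\le B\sqrt{2m\log2N}.$$

5. *Fano's inequality.* Let two random variables have mutual information $\mathcal I$. An event of probability at most $p_0<1$ under the product of their laws has probability at most $(\mathcal I+\log2)/\log(1/p_0)$ under their joint law. This follows by applying the data-processing inequality to the indicator of the event.
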